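\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dif}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{A Short Convergence Proof for\\ Constrained Functional Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constrained functional gradient flow (CFG) of Zhang, Yu, Cheng and Zhang samples from a distribution on a constrained domain by moving particles along a learned velocity field. Their main theorem states that, under a Poincar\'e inequality, the flow comes within $\mathcal{O}(T^{-1/2}+\epsilon^{1/2})$ of the target in total variation by time $T$, where $\epsilon$ is the mean square error of the field. In this paper, we give an elementary proof of this theorem with explicit constants. A fair coin decides whether a particle follows the flow or rests at a sample from the target. One application of the chain rule along the path of this particle, followed by the Cauchy--Schwarz inequality, gives the result. The argument uses no smoothing of the target, no continuity equation, no integration by parts and no boundary condition.
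\end{abstract}

\section{Introduction}

Drawing samples from a density known only up to a constant is a basic step in Bayesian computation. Particle-based variational inference does this by moving particles in a direction that lowers the Kullback--Leibler (KL) divergence to the target. The direction is estimated with a kernel \citep{liu2016} or with a neural network \citep{langosco2021,cheng2023}.

\citet{zhang2024} carried the neural network approach over to targets $p^*$ supported on a domain $\Omega=\{g\le 0\}$. Their method, CFG, pushes outside particles into $\Omega$ and moves inside particles along a learned field. Their main result (Theorem 5.6 of their paper) says that if $p^*$ satisfies a Poincar\'e inequality and the field has mean square error at most $\epsilon$, then the particle law $p_t$ satisfies
\begin{equation}\label{eq:goal}
\min_{t\le T}\TV(p_t\|p^*)\le \mathcal{O}(T^{-1/2}+\epsilon^{1/2}),
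\end{equation}
where TV is the total variation distance.

The difficulty lies at the boundary, where the target and the velocity are both discontinuous. The original proof replaces $p^*$ by its convolution with a Gaussian of variance $\sigma^2$. It then needs a theorem on the Poincar\'e constant of a convolution, a bound on the mass that leaks out of $\Omega$, a comparison of the smoothed and true scores, and a passage to the limit $\sigma\to0$.

In this paper, we prove \eqref{eq:goal} by following a single particle. With probability one half it moves with the flow, and otherwise it rests at a sample from $p^*$. Its law is $(p_t+p^*)/2$, so its log-likelihood ratio with respect to $p^*$ is smooth on $\Omega$ and bounded below, even where $p_t$ vanishes. We differentiate this ratio along the path and take expectations. No spatial integration by parts takes place, so no boundary term appears. The proof occupies Section~\ref{sec:lazy} and Appendix~\ref{app:proofs}, and relies only on textbook calculus and measure theory.

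\section{Related Work}

The general plan, in which the initial KL divergence controls a time integral of Fisher information and Fisher information controls TV, is well established. \citet{bala2022} used it for Langevin Monte Carlo on $\R^d$, \citet{zhang2022} for equality constraints, and \citet{zhang2024} for CFG. Dissipation inequalities for learned fields on $\R^d$ appear in \citet{cheng2023} and \citet{ilin2025}. We keep this plan, and we absorb the error of the field by the same completion of the square. The bound on TV by Fisher information is due to \citet[Theorem 3.1]{guillin2009}. Our Proposition~\ref{prop:tv} is an instance of it, and we include its short proof, which is Le Cam's classical comparison of the TV and Hellinger distances.

The two devices that we add also have precedents. Entropy dissipation along individual trajectories was studied for diffusions by \citet{fontbona2016} and \citet{karatzas2020}, using time reversal and martingales. For a deterministic flow the ordinary chain rule suffices. Averaging a density with the true one, to bound the likelihood ratio from below, is standard in the analysis of maximum likelihood estimators \citep{birge1993,vandegeer2000}. Our contribution is to observe that together they remove all boundary analysis from the proof of \eqref{eq:goal}. We know of no earlier proof of that theorem other than the original.

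\section{Background}

\paragraph{Notations}
Let $g:\R^d\to\R$ be continuously differentiable and let $\Omega=\{g\le0\}$. A function on a closed set is called \emph{smooth} if it is the restriction of a $C^1$ function on a neighborhood of that set. The target $p^*$ is a probability density that is smooth and positive on $\Omega$ and zero elsewhere. Laws and their densities share a symbol. We write $\TV(p\|q)=\sup_A|p(A)-q(A)|$, which equals $\frac12\int|p-q|\,\dif x$ for densities. Defining TV through test functions bounded by one, as \citet{zhang2024} do, only doubles it.

\paragraph{The constrained flow}
Given $\lambda>0$ and a learned field $h_t(x)$, measurable in $(t,x)$, the CFG velocity is
\begin{equation}\label{eq:velocity}
v_t=h_t\,\mathbf{1}_{\{g<0\}}-\lambda\frac{\nabla g}{\|\nabla g\|}\,\mathbf{1}_{\{g\ge0\}}.
\end{equation}
This formula presupposes $\nabla g\neq0$ on $\{g=0\}$, so that set is a $C^1$ hypersurface and has Lebesgue measure zero. A particle is a random, locally absolutely continuous path with $x_0\sim p_0$ and $\dot x_t=v_t(x_t)$ for almost every $t$. We denote the law of $x_t$ by $p_t$. The equation is used only at times when $g(x_t)\ne0$, so any convention for motion along the boundary is allowed.

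\section{Main Method}

Throughout this section we consider times $t\ge t_0$ at which the particles lie in $\Omega$ and $p_t(x)$ is smooth in $(t,x)$. The direction that $h_t$ is trained to approximate is
\[
s_t=\nabla\log\frac{p^*}{p_t},
\]
and we set $s_t=0$ where $p_t=0$. Section~\ref{sec:obstacles} is motivation and is not used in the proof.

\subsection{Obstacles at the Boundary}\label{sec:obstacles}

Suppose that we repeat the usual whole-space calculation on $\Omega$. The continuity equation and the divergence theorem formally give
\[
\frac{\dif}{\dif t}\KL(p_t\|p^*)=-\int_\Omega p_t\langle h_t,s_t\rangle\,\dif x-\int_{\partial\Omega}p_t\log\frac{p_t}{p^*}\,\langle h_t,n\rangle\,\dif S,
\]
where $n$ is the outer normal. An inward-pointing field does not fix the sign of the last term, because the logarithm can have either sign. To finish this way, one has to derive the continuity equation, prove that the boundary flux vanishes, and justify the calculation near the zeros of $p_t$.

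Passing to $\hat p^*=p^**\mathcal N(0,\sigma^2I)$ brings its own difficulty. It introduces the error $\E_{p_t}\|\nabla\log\hat p^*-\nabla\log p^*\|^2$, which is taken to be $\mathcal O(\sigma)$ in \citet[Appendix B.3]{zhang2024}. This error can diverge when $p_t$ does not vanish on $\partial\Omega$.

\begin{example}
Let $g(x)=x(x-1)$, let $p_0=p^*$ be uniform on $\Omega=[0,1]$, and let $h_t=0$. Then $p_t=p^*$ for all $t$. Write $\gamma$ for the standard normal density. For $0\le x\le\sigma\le\frac13$ we have $\hat p^*(x)\le1$ and
\[
(\hat p^*)'(x)=\frac{\gamma(x/\sigma)-\gamma((1-x)/\sigma)}{\sigma}\ge\frac{\gamma(1)-\gamma(2)}{\sigma}.
\]
Hence the error is at least $(\gamma(1)-\gamma(2))^2/\sigma$.
\end{example}

The argument below applies whether or not $p_t$ vanishes on the boundary.

\subsection{The Lazy Particle}\label{sec:lazy}

Take a fair coin $b\in\{0,1\}$ and a sample $z\sim p^*$, independent of each other and of the path $(x_t)$. Define the \emph{lazy particle} by $y_t=x_t$ if $b=1$ and $y_t=z$ if $b=0$. Its law $q_t$ and its log-likelihood ratio $f_t$ are
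\[
q_t=\frac{p_t+p^*}{2},\qquad f_t=\log\frac{q_t}{p^*}\ge-\log2.
\]
The function $f_t(x)$ is smooth on $[t_0,\infty)\times\Omega$, and on the open set $\{g<0\}$,
\begin{equation}\label{eq:grad}
\nabla f_t=\frac{\nabla(p_t/p^*)}{1+p_t/p^*}=-w_ts_t,\qquad\text{where } w_t=\frac{p_t}{p_t+p^*}\in[0,1].
\end{equation}
At a zero of $p_t$ both sides vanish, since $p_t/p^*$ has a minimum there.

The set $\{g=0\}$ is null and $p_t$ is a density. By Fubini's theorem, almost every path therefore has $g(y_t)<0$, and hence $\dot y_t=b\,h_t(y_t)$, for almost every $t\ge t_0$. The chain rule and the inequality $-2\langle h,s\rangle\le\|h-s\|^2-\|s\|^2$ give
\[
\frac{\dif}{\dif t}f_t(y_t)=\frac{\partial_tq_t}{q_t}-b\,w_t\langle h_t,s_t\rangle
\le\frac{\partial_tq_t}{q_t}+\frac b2\|h_t-s_t\|^2-\frac b2\,w_t\|s_t\|^2,
\]
with all functions evaluated at $y_t$. Integrating in time, we obtain almost surely
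\begin{equation}\label{eq:path}
f_T(y_T)+\frac b2\int_{t_0}^Tw_t\|s_t\|^2\,\dif t
\;\le\; f_{t_0}(y_{t_0})+\int_{t_0}^T\frac{\partial_tq_t}{q_t}\,\dif t+\frac b2\int_{t_0}^T\|h_t-s_t\|^2\,\dif t.
\end{equation}
The convergence theorem comes from the expectation of \eqref{eq:path}. The term containing $\partial_tq_t$ has mean zero because total mass is conserved.

\section{Theoretical Analysis}

The hypotheses are those of \citet[Section 5]{zhang2024}. The first one brings the particles into the domain.

\begin{assumption}\label{asp:enter}
There are constants $C>0$ and $0\le M_0<\infty$ such that $\|\nabla g\|\ge C$ outside $\Omega$ and $g\le M_0$ on the support of $p_0$.
\end{assumption}

\begin{proposition}[{\citealp[Theorem 5.2]{zhang2024}}]\label{prop:enter}
Under Assumption~\ref{asp:enter}, there is a time $t_0\in[0,M_0/(\lambda C)]$ such that, almost surely, $x_t\in\Omega$ for all $t\ge t_0$.
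\end{proposition}

We reprove this in Appendix~\ref{app:enter} and fix any such $t_0$. The other hypotheses concern the target, the learned field and the particle law.

\begin{assumption}[Poincar\'e inequality]\label{asp:pi}
Every smooth $u\in L^2(p^*)$ satisfies $\var_{p^*}[u]\le\kappa\,\E_{p^*}\|\nabla u\|^2$.\footnote{It makes no difference whether this is assumed for $C^1$ or for $C^\infty$ functions. Mollification gives it for compactly supported $C^1$ functions, and multiplying by cutoffs whose gradients tend uniformly to zero gives it for all $C^1$ functions in $L^2(p^*)$.}
\end{assumption}

\begin{assumption}[Approximation error]\label{asp:error}
$\E_{p_t}\|h_t-s_t\|^2\le\epsilon$ for all $t>t_0$.
\end{assumption}

\begin{assumption}[Smoothness and finite entropy]\label{asp:smooth}
The density $p_t(x)$ is smooth on $[t_0,\infty)\times\Omega$, and $K:=\KL(p_{t_0}\|p^*)<\infty$.
\end{assumption}

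The dissipation term on the left of \eqref{eq:path} is enough to control the TV distance.

\begin{proposition}\label{prop:tv}
Let $I_t=\E_{p_t}[w_t\|s_t\|^2]$. Under Assumptions~\ref{asp:pi} and~\ref{asp:smooth}, for all $t\ge t_0$,
\[
\TV(p_t\|p^*)^2\le\frac\kappa2\,I_t.
\]
\end{proposition}

Together with \eqref{eq:path}, this yields the convergence theorem.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asp:enter} and~\ref{asp:pi}--\ref{asp:smooth}, for every $T>0$,
\[
\min_{0\le t\le T}\TV(p_t\|p^*)^2\le\frac1T\int_0^T\TV(p_t\|p^*)^2\,\dif t\le\frac{t_0+\kappa K}{T}+\frac{\kappa\epsilon}{2}.
\]
In particular, \eqref{eq:goal} holds.
\end{theorem}

The proofs are in Appendices~\ref{app:tv} and~\ref{app:main}. At one point we exchange the two integrals in $\int_{t_0}^T\int_\Omega\partial_tp_t\,\dif x\,\dif t$. On a bounded domain, smoothness justifies this. On an unbounded domain it is the usual convention that one may differentiate under the integral sign, which the original proof also adopts when it differentiates the KL divergence. Appendix~\ref{app:tails} shows that even this convention can be dropped, so Theorem~\ref{thm:main} needs no condition at infinity.

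\section{Conclusion}

We proved the TV guarantee for CFG from the chain rule along one lazy particle. The boundary enters only through two facts: it has measure zero, and the particles do not leave the domain. The resulting bound is explicit, and it holds for the time average as well as for the best time.

\begin{thebibliography}{99}

\bibitem[Balasubramanian et~al.(2022)]{bala2022}
K.~Balasubramanian, S.~Chewi, M.~A. Erdogdu, A.~Salim, and M.~Zhang.
Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo.
In \emph{Conference on Learning Theory}, 2022. arXiv:2202.05214.

\bibitem[Birg\'e and Massart(1993)]{birge1993}
L.~Birg\'e and P.~Massart.
Rates of convergence for minimum contrast estimators.
\emph{Probability Theory and Related Fields}, 97, 1993.

\bibitem[Cheng et~al.(2023)]{cheng2023}
Z.~Cheng, S.~Zhang, L.~Yu, and C.~Zhang.
Particle-based variational inference with generalized Wasserstein gradient flow.
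In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2310.16516.

\bibitem[di~Langosco et~al.(2021)]{langosco2021}
L.~L. di~Langosco, V.~Fortuin, and H.~Strathmann.
Neural variational gradient descent. Preprint, 2021.

\bibitem[DiPerna and Lions(1989)]{diperna1989}
R.~J. DiPerna and P.-L. Lions.
Ordinary differential equations, transport theory and Sobolev spaces.
\emph{Inventiones Mathematicae}, 98, 1989.

\bibitem[Fontbona and Jourdain(2016)]{fontbona2016}
J.~Fontbona and B.~Jourdain.
A trajectorial interpretation of the dissipations of entropy and Fisher information for stochastic differential equations.
\emph{Annals of Probability}, 44, 2016. arXiv:1107.3300.

\bibitem[Guillin et~al.(2009)]{guillin2009}
A.~Guillin, C.~L\'eonard, L.~Wu, and N.~Yao.
Transportation-information inequalities for Markov processes.
\emph{Probability Theory and Related Fields}, 144, 2009. arXiv:0706.4193.

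\bibitem[Ilin et~al.(2025)]{ilin2025}
V.~Ilin, P.~Sushko, and J.~Hu.
Score-based deterministic density sampling. arXiv:2504.18130, 2025.

\bibitem[Karatzas et~al.(2020)]{karatzas2020}
I.~Karatzas, W.~Schachermayer, and B.~Tschiderer.
A trajectorial approach to the gradient flow properties of Langevin--Smoluchowski diffusions. arXiv:2008.09220, 2020.

\bibitem[Liu and Wang(2016)]{liu2016}
Q.~Liu and D.~Wang.
Stein variational gradient descent: a general purpose Bayesian inference algorithm.
In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[van~de Geer(2000)]{vandegeer2000}
S.~van~de Geer.
\emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\bibitem[Zhang et~al.(2022)]{zhang2022}
R.~Zhang, Q.~Liu, and X.~T. Tong.
Sampling in constrained domains with orthogonal-space variational gradient descent.
In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2210.06447.

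\bibitem[Zhang et~al.(2024)]{zhang2024}
S.~Zhang, L.~Yu, Z.~Cheng, and C.~Zhang.
Functional gradient flows for constrained sampling.
In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2410.23170.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:enter}}\label{app:enter}

\begin{proof}
While $g(x_t)$ is positive, its derivative is $-\lambda\|\nabla g(x_t)\|\le-\lambda C$. It therefore cannot rise from zero to a positive value. So if $g(x_t)>0$, then it was positive on all of $[0,t]$, and $0<g(x_t)\le M_0-\lambda Ct$. This forces $t<M_0/(\lambda C)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tv}}\label{app:tv}

\begin{proof}
The function $u=e^{f_t/2}=\sqrt{q_t/p^*}$ is smooth and $\E_{p^*}[u^2]=1$. Since $q_t-p^*=(p_t-p^*)/2$, the Cauchy--Schwarz inequality gives
\[
\TV(p_t\|p^*)^2=\big(\E_{p^*}|u^2-1|\big)^2\le\E_{p^*}[(u-1)^2]\;\E_{p^*}[(u+1)^2]=4-4(\E_{p^*}u)^2=4\,\var_{p^*}[u].
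\]
By the Poincar\'e inequality, \eqref{eq:grad} and $q_tw_t=p_t/2$,
\[
4\,\var_{p^*}[u]\le\kappa\,\E_{q_t}\|\nabla f_t\|^2=\kappa\,\E_{q_t}[w_t^2\|s_t\|^2]=\frac\kappa2\,I_t.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The paths are continuous, so $t\mapsto\TV(p_t\|p^*)$ is lower semicontinuous and the minimum is attained. Since $\TV\le1$, we may assume $T>t_0$.

Take expectations in \eqref{eq:path}, whose left side is bounded below. The endpoint terms satisfy
\[
\E f_T(y_T)=\KL(q_T\|p^*)\ge0,\qquad \E f_{t_0}(y_{t_0})=\KL(q_{t_0}\|p^*)\le K/2,
\]
the latter by convexity. When $\partial_tp_t$ is integrable on $[t_0,T]\times\Omega$, Fubini's theorem gives
\[
\E\int_{t_0}^T\frac{\partial_tq_t}{q_t}(y_t)\,\dif t=\int_\Omega(q_T-q_{t_0})\,\dif x=0.
\]
The term with $b$ on the left has mean $\frac14\int_{t_0}^TI_t\,\dif t$, and the one on the right has mean at most $\frac14\epsilon(T-t_0)$. Therefore
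\begin{equation}\label{eq:budget}
\int_{t_0}^TI_t\,\dif t\le2K+\epsilon(T-t_0).
\end{equation}
(Appendix~\ref{app:tails} gives \eqref{eq:budget} when $\partial_tp_t$ is not integrable.) Using $\TV\le1$ before time $t_0$ and Proposition~\ref{prop:tv} after it, we conclude that
\[
\int_0^T\TV(p_t\|p^*)^2\,\dif t\le t_0+\kappa K+\frac{\kappa\epsilon T}{2}.\qedhere
\]
\end{proof}

\section{Unbounded Domains without a Decay Condition}\label{app:tails}

Here we prove \eqref{eq:budget} without assuming that $\partial_tp_t$ is integrable at infinity. We use the same chain rule, with the logarithm truncated and a cutoff in space, in the spirit of \citet{diperna1989}.

Let $\rho_t=p_t/p^*$. For $M>1$, define $\phi$ by $\phi(1)=0$ and $\phi'(a)=\log\frac{a+1}{a+M}$. For $a\ge0$ we have $|\phi'(a)|\le\log M$, $\phi''(a)>0$ and $a\phi''(a)\le1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:phi}
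\phi'(a)^2=\Big(\int_1^M\frac{\dif c}{a+c}\Big)^2\le M\int_1^M\frac{\dif c}{(a+c)^2}=M\phi''(a).
\end{equation}
Let $\chi:\R^d\to[0,1]$ be smooth and compactly supported, with $\chi=1$ on the ball $\{\|x\|\le R\}$ and $\|\nabla\chi\|\le1/R$.

Apply the chain rule to $\chi^2\phi'(\rho_t)$ along $x_t$ and take expectations. Every term is integrable, because $\chi$ has compact support, $p_ts_t=-p^*\nabla\rho_t$ is locally bounded, and $\E_{p_t}\|h_t-s_t\|\le\sqrt\epsilon$. Since $\rho_t\,\partial_t[\phi'(\rho_t)]=\partial_t[\rho_t\phi'(\rho_t)-\phi(\rho_t)]$, the result is
\[
\E_{p^*}\big[\chi^2\big(\phi(\rho_T)-\phi(\rho_{t_0})\big)\big]=\int_{t_0}^T\E_{p_t}\big\langle h_t,\nabla\big(\chi^2\phi'(\rho_t)\big)\big\rangle\,\dif t.
\]
Put $m_t=\rho_t\phi''(\rho_t)\in[0,1]$. Where $p_t>0$, the inner product equals
\[
\frac{\chi^2m_t}{2}\big(\|h_t-s_t\|^2-\|s_t\|^2-\|h_t\|^2\big)+2\chi\,\phi'(\rho_t)\langle h_t,\nabla\chi\rangle.
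\]
By Young's inequality and \eqref{eq:phi}, the last term is at most $\frac12\chi^2m_t\|h_t\|^2+2M/(R^2\rho_t)$. As $\E_{p_t}[1/\rho_t]\le1$, we get
\[
\int_{t_0}^T\E_{p_t}\big[\chi^2m_t\|s_t\|^2\big]\dif t\le2\,\E_{p^*}\big[\chi^2\big(\phi(\rho_{t_0})-\phi(\rho_T)\big)\big]+\Big(\epsilon+\frac{4M}{R^2}\Big)(T-t_0).
\]
Let $R\to\infty$, using Fatou's lemma on the left and dominated convergence on the right. From $0<\phi''(a)\le1/a$ we have
\[
0\le\phi(a)-\phi'(1)(a-1)\le a\log a-a+1,
\]
so $\E_{p^*}\phi(\rho_T)\ge0$ and $\E_{p^*}\phi(\rho_{t_0})\le K$. Hence $\int_{t_0}^T\E_{p_t}[m_t\|s_t\|^2]\,\dif t\le2K+\epsilon(T-t_0)$. Finally, $m_t=\frac{\rho_t}{\rho_t+1}-\frac{\rho_t}{\rho_t+M}$ increases to $w_t$ as $M\to\infty$, and monotone convergence gives \eqref{eq:budget}. \qed

\section{Limitations and Future Work}

Like the original theorem, Theorem~\ref{thm:main} concerns the law of the flow in continuous time. It assumes that the flow exists and has a smooth density of finite entropy at time $t_0$ and a smooth density afterwards, which rules out mass collecting on $\partial\Omega$. We do not address time discretization, finitely many particles, or whether training achieves Assumption~\ref{asp:error}.

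\end{document}
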